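\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\newcommand{\R}{\mathbf R}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\mass}{mass}
\DeclareMathOperator{\cl}{cl}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Gauss-Seidel and Jacobi Decomposition Have the Same\\ Optimal Oracle Exponent for Small Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how much a decomposition method can gain, in the worst case, by using updated blocks as soon as they are available. The objective is a sum of $n$ convex functions of at most $d$ variables each, with $d$ fixed. The blocks are coupled by a known convex set, and a primal-dual solution of bounded norm exists. We count exact regularized block solves, in epochs of $n$ solves, and all other computation is free.

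For $d\ge3$, a Jacobi method attains error $k^{-d/(d-2)}$ after $k$ epochs, up to logarithmic factors. When $n$ may be polynomial in $k$, no Gauss-Seidel method that solves each block once per epoch has a better exponent, even if it chooses the order adaptively during the sweep. For cyclic, randomly permuted and uniformly sampled orders, this holds already with linear equality constraints alone. What does help is choosing which blocks to solve. If groups of $n/\ell$ blocks are selected adaptively, the optimal error is $\ell^{-1}k^{-d/(d-2)}$, up to subpolynomial factors. For $d\le2$, polylogarithmically many Jacobi epochs suffice.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{problem}
 \operatorname*{minimize}_{x_1,\dots,x_n}\ \ f(x):=\sum_{i=1}^n f_i(x_i)
 \qquad\text{subject to}\qquad x=(x_1,\dots,x_n)\in\X .
\end{equation}
Each $f_i:\R^{N_i}\to\R\cup\{\infty\}$ is closed, proper and convex, with $N_i\le d$, and $\X$ is closed and convex. The principal example is $\X=\{x:\sum_iA_ix_i=b\}$. We have in mind very many small blocks.

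A decomposition method knows $\X$, and it learns about $f_i$ through \emph{block solves}. In a block solve it chooses a matrix $P\succ0$ and a vector $c$, and receives the point
\begin{equation}\label{solve}
 \arg\min_{z}\ \big\{f_i(z)+\tfrac12z^TPz-c^Tz\big\}
\end{equation}
together with the value of $f_i$ there. The subproblems of the regularized Alternating Direction Method of Multipliers (ADMM) have this form.

Robinson and Tappenden~\cite{RT} observed that when there are more blocks than processors, the blocks must be processed in groups anyway. The results of one group can then be passed to the next at almost no cost. We ask how much \emph{any} method can gain from this fresh information.

\subsection{Relevant Previous Work}

\subsubsection*{Jacobi, Gauss-Seidel and hybrid ADMM}

The Jacobi ADMM of Deng et al.~\cite{DLPY} solves all blocks simultaneously. The direct Gauss-Seidel version can diverge with three blocks~\cite{CHYY}. The flexible F-ADMM and hybrid H-ADMM of~\cite{RT} converge under strong convexity and needed fewer epochs than the Jacobi method in experiments. Xu~\cite{Xu} gave a hybrid method for convex objectives, and Sun, Luo and Ye~\cite{SLY} analyzed random orders for quadratic problems. The standard guarantee for convex problems is an $O(1/k)$ error~\cite{HY}. All these results concern particular iterations.

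\subsubsection*{Oracle lower bounds}

Lower bounds are known for parallel convex optimization~\cite{Nem,BJLLS} and for sums accessed by proximal oracles~\cite{WS,WWSMS}. They use component functions whose dimension grows with the number of iterations. The bounds of Ouyang and Xu~\cite{OX} restrict access to $A$ to matrix-vector products. Neither source of difficulty is available when the blocks are small and $\X$ is known.

\subsubsection*{Cutting-plane and interior-point decomposition}

The closest earlier work is that of Dong, Jiang, Lee, Padmanabhan and Ye~\cite{DJLPY}. They minimize a sum of Lipschitz convex functions, each depending on $N_i$ coordinates, with $O(N\log(N/\epsilon))$ subgradient calls, where $N=\sum_iN_i$. Their method is sequential, and it selects each block using all earlier replies. Interior-point methods treat the blocks in parallel, but their standard bound is about $\sqrt N$ iterations~\cite{NN}.

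Our algorithm takes inner and outer approximations, and a barrier that measures the effect of a cut, from~\cite{DJLPY}. It also uses the approximation of convex bodies in~\cite{BI,Dud}, and a dyadic counting argument from robust interior-point methods~\cite{LV}. Our lower bounds draw on pointer chasing~\cite{NW}, certificate complexity~\cite{BdW}, wiretap codes~\cite{OW} and local decoding of Reed-Muller codes~\cite{Yek}.

\subsection{Our Main Contributions}

The following statements count block solves only. They are for fixed $d$, under Assumption~\ref{kkt} below. The lower bounds need $d\ge3$ and polynomially many blocks.
\begin{enumerate}
\item We prove that Gauss-Seidel sweeps cannot improve on the exponent of $k^{-d/(d-2)}$, however their order is chosen (Theorem~\ref{sweepthm}). The hard coupling set is a polytope with exponentially many vertices.
\item We prove the same bound with linear equality constraints alone, for permutations fixed at the start of each epoch and for uniform sampling (Theorem~\ref{planthm}(b)). This covers F-ADMM and H-ADMM with any regularization matrices. It also shows that uniform sampling cannot replace adaptive block selection.
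\item We give a Jacobi method that attains this exponent. With $\ell$ adaptively chosen groups per epoch it gains a further factor $\ell$ (Theorem~\ref{upper}). For coupling by linear equations and inequalities, no larger polynomial gain is possible, even with Gauss-Seidel updates in a planned order inside each group (Theorem~\ref{planthm}(a)).
\end{enumerate}

\subsection{Paper Outline}

Section~\ref{model} defines the classes of methods and states the results. Section~\ref{method} presents and analyzes the algorithm. Section~\ref{lower} proves the lower bounds.

\section{The Model and the Main Results}\label{model}

Unmarked norms are Euclidean.

\begin{assumption}\label{kkt}
There are $x^*\in\X$ and $s^*\in\partial f(x^*)$ such that $\|x^*\|\le1$, $\|s^*\|\le1$, and $\langle s^*,x-x^*\rangle\ge0$ for all $x\in\X$.
\end{assumption}

For equality constraints, $s^*=A^Ty^*$ with $y^*$ a multiplier. Other known norm bounds reduce to these by scaling. We measure accuracy by
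\[
 \err(x):=f(x)-f(x^*)+2\dist(x,\X).
\]
Since $f(x)-f(x^*)\ge-\dist(x,\X)$, this quantity bounds both $|f(x)-f(x^*)|$ and $\dist(x,\X)$.

Write $n=\ell p$. We consider three classes of methods, all of which may be randomized.
\begin{itemize}
\item A \emph{parallel method with $\ell$ groups} works in rounds. Using the replies from earlier rounds, it chooses at most $p$ distinct blocks and the data $(P,c)$ for each. An epoch is $\ell$ rounds. When $\ell=1$ we call it a \emph{Jacobi method}.
\item A \emph{planned method with $\ell$ groups} starts each round by choosing an ordered list of $p$ block indices, its \emph{plan}. Repetitions are allowed. The solves are then made one at a time, and the data of each may depend on all earlier replies. An epoch is again $\ell$ rounds.
\item A \emph{sweep method} solves every block once per epoch. Both the next block and its data may depend on all earlier replies.
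\end{itemize}

\begin{theorem}\label{upper}
Fix $d\ge2$ and let $\epsilon\in(0,1]$. Under Assumption~\ref{kkt}, a deterministic parallel method with $\ell$ groups finds a point with $\err\le\epsilon$ in
\[
 O\Big(\max\big\{1,(\ell\epsilon)^{-(1-2/d)}\big\}\log^8(2n/\epsilon)\Big)
\]
epochs. The implied constant depends only on $d$.
\end{theorem}

\begin{theorem}\label{sweepthm}
Fix $d\ge3$ and $\theta>0$. For every sufficiently large $k$ there are $n\le k^{O(1)}$ and a polytope $\X$ with the following property. For every sweep method with $k$ epochs, there are functions $f_i$ satisfying Assumption~\ref{kkt} on which its output has
\[
 \err\ge k^{-d/(d-2)-\theta}
\]
with probability at least $1/2$.
\end{theorem}

\begin{theorem}\label{planthm}
Fix $d\ge3$ and $\theta>0$, and let $k\ell$ be sufficiently large.
\begin{enumerate}
\item[(a)] There are a multiple $n\le(k\ell)^{O(1)}$ of $\ell$ and a set $\X=\{x:Ax+Bz=b\text{ for some }z\ge0\}$, with matrices of size $(k\ell)^{O(1)}$, with the following property. For every planned method with $\ell$ groups and $k$ epochs, there are functions $f_i$ satisfying Assumption~\ref{kkt} on which its output has
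\[
 \err\ge(k\ell)^{-\theta}\,\ell^{-1}k^{-d/(d-2)}
\]
with probability at least $1/2$.
\item[(b)] Let $\ell=1$. For methods whose plans are permutations of the blocks, and for those whose plans consist of independent uniform samples, the same holds with a set $\X=\{x:Ax=b\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Our algorithm solves a convex master problem between rounds, and we do not claim that it is practical. Gauss-Seidel updates may still help methods whose access to $A$ is restricted, and they may improve constants. We do not assume strong convexity.
\end{remark}

\section{A Parallel Method}\label{method}

In this section constants depend only on $d$. We add dummy coordinates, fixed at zero in $\X$, so that every $N_i=d$.

\subsection{Reduction to a Single Step}

The main work is a step that minimizes a sum of nonnegative terms to constant relative accuracy.

\begin{proposition}\label{step}
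Let $0<\delta\le1/24$, $\Gamma\ge1/\delta$, $1\le C\le1/\delta$ and $L:=\log(n\Gamma)$. Let $H(x)=\sum_iF_i(x_i)+g(x)$, and let $\|x^0\|\le2$ with $H(x^0)\le\Gamma$. Suppose that
\begin{itemize}
\item $g$ is known, convex, $4$-Lipschitz, and nonnegative on the ball of radius $2$;
\item each $F_i$ is convex, differentiable, nonnegative, and $\Gamma$-Lipschitz on $x_i^0+[-3,3]^d$;
\item one block solve gives the value and gradient of $F_i$ at a chosen point.
\end{itemize}
Then in $O\big(L^7(\ell C^{(d-2)/2}+1/(C\delta))\big)$ rounds a parallel method finds $x^+$ with $\|x^+\|\le2$ and
\[
 H(x^+)\le\tfrac35\Big(H(x^0)+\min_{\|x\|\le1}H(x)\Big)+\delta .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{upper}, given Proposition~\ref{step}]
Put $\delta=\epsilon/24$ and
\[
 \phi_i(x_i):=\min_z\Big\{f_i(z)+\frac{\|z-x_i\|^2}{2\delta}\Big\}+\delta\|x_i\|^2 .
\]
Define $\psi_i$ in the same way from the conjugate $f_i^*$. One block solve gives the value and gradient of $\phi_i$ (with $P=I/\delta$) or of $\psi_i$ (with $P=\delta I$). For all $a,a'$,
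\[
 f_i(x_i+a)+f_i^*(s_i+a')\ge\langle x_i+a,s_i+a'\rangle
 \ge\langle x_i,s_i\rangle-\delta(\|x_i\|^2+\|s_i\|^2)-\frac{\|a\|^2+\|a'\|^2}{2\delta}.
\]
Hence $\phi_i(x_i)+\psi_i(s_i)\ge\langle x_i,s_i\rangle$. Let $\X_1=\{x\in\X:\|x\|\le1\}$, and define the gap
\[
 G(x,s):=\sum_i\big[\phi_i(x_i)+\psi_i(s_i)-\langle x_i,s_i\rangle\big]
 +\Big[2\dist(x,\X_1)+\langle x,s\rangle-\min_{z\in\X_1}\langle z,s\rangle\Big].
\]
Every bracket is nonnegative when $\|s\|\le2$. The products $\langle x_i,s_i\rangle$ cancel, so $G$ is a function of $x$ plus a function of $s$. Assumption~\ref{kkt} gives $G(x^*,s^*)\le2\delta$ and $G(0,0)\le3+1/\delta$.

Start at $(x,s)=(0,0)$. Obtain $x^+$ by applying Proposition~\ref{step} to $G(\cdot,s)$ at $x$, and $s^+$ by applying it to $G(x,\cdot)$ at $s$. Adding the two bounds gives
\[
 G(x^+,s^+)+G(x,s)\le\tfrac35\big(3G(x,s)+G(x^*,s^*)\big)+2\delta ,
\]
so $G(x^+,s^+)\le\frac45G(x,s)+4\delta$. We may use $\Gamma=O(1/\delta)$ throughout. Indeed, the gradient of the Moreau envelope in $\phi_i$ is $1/\delta$-Lipschitz and equals $s_i^*$ at $x_i^*+\delta s_i^*$, and the symmetric statement holds for $\psi_i$.

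After $O(L)$ repetitions, $G(x,s)\le21\delta$. Subtracting $G(x^*,s)\ge0$ gives
\[
 \sum_i\phi_i(x_i)+2\dist(x,\X)\le f(x^*)+22\delta .
\]
Output the point $\hat x$ whose blocks attain the minima in $\phi_i(x_i)$. Since $2t-t^2/(2\delta)\le2\delta$ for all $t$, we have $\err(\hat x)\le24\delta$. The choice $C=\max\{1,(\ell\epsilon)^{-2/d}\}$ gives the stated number of epochs.
\end{proof}

\subsection{The Algorithm}

We turn to Proposition~\ref{step}. Translate so that $x^0=0$, and call the old origin $o$. Let $\eta=(n\Gamma)^{-a}$ for a sufficiently large constant $a$.

We use the following standard property of the ellipsoid method in fixed dimension~\cite[Section~2.2]{Bub}. Suppose that a convex subset of $[-1,1]^{d-1}$ contains a ball of radius $(n\Gamma)^{-O(1)}$. Then $O(L)$ separation and gradient calls find a point of it that minimizes a given $O(\Gamma)$-Lipschitz convex function to accuracy $(n\Gamma)^{-O(1)}$.

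\subsubsection{Splitting a block into pieces}

Take a block $i$, a radius $r\in\{2,1,\frac12,\dots\}$ with $r>\eta$, and a facet $E$ of $[-1,1]^d$. Find $z_0\in E$ that minimizes $F_i(r\,\cdot)$ on $E$ to accuracy $\eta$. Consider the levels $v=1.05^j(F_i(rz_0)+\eta)$ for $j=0,1,\dots$, until they exceed the bound $O(\Gamma)$ on $F_i$. A \emph{piece} is a tuple $J=(i,r_J,E_J,v_J)$ obtained in this way. We write $J\in i$ and set
\[
 K_J:=\{z\in E_J:F_i(r_Jz)\le v_J\}.
\]
Each block has at most $M=O(L^2)$ pieces. Each $K_J$ contains a $(d-1)$-dimensional ball of radius $\Omega(\eta/\Gamma)$, whose center we call $c_J$. One block solve tests membership in $K_J$, and gives a separating inequality if the test fails. Moreover, for every $z\in E$ some level satisfies
\begin{equation}\label{level}
 F_i(rz)\le v\le1.05F_i(rz)+2\eta .
\end{equation}

The pieces have dimension $d-1$, which accounts for the exponent in the next lemma. Its proof follows~\cite{BI,Dud}.

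\begin{lemma}\label{coarse}
With $O(LC^{(d-2)/2})$ solves one finds convex compact sets $K_J^-\subseteq K_J\subseteq K_J^+\subseteq E_J$ such that every point of $K_J^+$ is within $1/C$ of $K_J^-$.
\end{lemma}
\begin{proof}
In the affine hull of $E_J$, take the sphere of radius $\sqrt d+1$ about the center of $E_J$. Choose an $h$-net on it with $h=\frac12C^{-1/2}$ and $O(C^{(d-2)/2})$ points. For each net point $w$, find $z_w\in K_J$ with $\|z_w-w\|\le\dist(w,K_J)+1/(2C)$. Let $K_J^-$ be the convex hull of these points.

Let $z\in K_J\setminus K_J^-$ have projection $z'$ on $K_J^-$, and let $e$ be the unit vector from $z'$ to $z$. Let $w$ be a net point within $h$ of the point where the ray $z+\R_+e$ meets the sphere. Then $t:=\langle e,w-z\rangle\ge\frac12$, and so $\|w-z\|\le t+h^2$. On the other hand,
\[
 \|w-z_w\|\ge\langle e,w-z'\rangle=t+\|z-z'\|.
\]
Thus $\|z-z'\|\le1/C$. Take $K_J^+=\{z\in E_J:\dist(z,K_J^-)\le1/C\}$.
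\end{proof}

\subsubsection{The barrier}

The universal barrier of a closed pointed convex cone $\mathcal K\subset\R^d$ with nonempty interior is $\Phi(w)=\log\vol(\mathcal K-w)^\circ$, where $\circ$ denotes the polar. It is self-concordant~\cite[Theorem~2]{LY}. Let $\|\cdot\|_w$ be the norm defined by $\nabla^2\Phi(w)$, and put $t=\|w'-w\|_w$. By~\cite[Section~4.1]{Nes}:
\begin{itemize}
\item if $t<1$, then $w'$ is interior and $(1-t)\|\cdot\|_w\le\|\cdot\|_{w'}\le(1-t)^{-1}\|\cdot\|_w$;
\item $\Phi(w')-\Phi(w)-\langle\nabla\Phi(w),w'-w\rangle\ge t-\log(1+t)$.
\end{itemize}
The definition also shows that $\Phi(\lambda w)=\Phi(w)-d\log\lambda$, that $\Phi(w+w')\le\Phi(w)$ for $w'\in\mathcal K$, and that $\Phi$ increases when $\mathcal K$ shrinks. Put $\kappa=1/(20d)$.

\begin{lemma}\label{cut}
Let $\mathcal K'\subseteq\mathcal K$ have barriers $\Phi'$ and $\Phi$, and interior points $w'$ and $w$, respectively. Then
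\[
 \Delta(w',w):=\Phi'(w')-\Phi(w)-\langle\nabla\Phi(w),w'-w\rangle\ge\tfrac14\min\{1,\|w'-w\|_w^2\}.
\]
If some $z\notin\mathcal K'$ has $\|z-w\|_w\le\kappa$, then also $\Delta(w',w)\ge\kappa^2/4$.
\end{lemma}
\begin{proof}
The first bound follows from $\Phi'\ge\Phi$. For the second we may therefore assume $\|w'-w\|_w<\kappa$, so that $\|z-w'\|_{w'}\le3\kappa$.

Let $Q\subseteq Q'$ be the polars of $\mathcal K-w'$ and $\mathcal K'-w'$. The functional $\langle\cdot,z-w'\rangle$ has absolute value at most $3\kappa$ on $Q$, and it exceeds $1$ at some point of $Q'$. Consider the pyramid with this apex over the largest section of $Q$ on which the functional is constant. It lies in $Q'$, so
\[
 \vol Q'\ge\frac{1-3\kappa}{6\kappa d}\vol Q\ge3\vol Q .
\]
Hence $\Phi'(w')\ge\Phi(w')+1$, and convexity of $\Phi$ gives $\Delta\ge1$.
\end{proof}

\subsubsection{The master problem}

Each piece has a variable $u_J$ in the interior of $\cone(K_J^+)$. Write $u_J=\lambda_Jz_J$ with $z_J\in K_J^+$, and note that $\lambda_J$ is linear in $u_J$. Define
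\[
 x_i(u):=\sum_{J\in i}r_Ju_J,\qquad
 \val(u):=\sum_i\Big[F_i(0)+\sum_{J\in i}\lambda_J\big(v_J-F_i(0)\big)\Big]+g(x(u)).
\]
For a target $\tau$, the master constraints are
\begin{equation}\label{master}
 \sum_{J\in i}\lambda_J\le1\ \text{ for all } i,\qquad \|x(u)-o\|\le\tfrac74,\qquad \val(u)\le\tau .
\end{equation}

Let $\Phi_J$ be the barrier of $\cone(K_J^+)$, plus a fixed constant that makes it nonnegative for $\lambda_J\le1$. Such a constant exists because $K_J^+\subseteq E_J$. Given weights $V_J\ge0$, the master objective is
\[
 \Psi(u):=\sum_J\Big\{\frac1n\Phi_J(u_J)+r_J^2(1+V_J)\Big[\lambda_J\Phi_J(z_J)+\lambda_J\log\frac{\lambda_J}{\eta}-\lambda_J+\eta\Big]\Big\}.
\]
The square bracket is nonnegative. It is also convex, since its first term is a perspective function. As $\Psi$ is a barrier, its minimum is attained whenever the master problem is feasible.

\begin{algorithm}[H]
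\caption{One run with target $\tau$.}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize:} the sets $K_J^\pm$ of Lemma~\ref{coarse}, and $V_J=0$.
\For{$t=1,\dots,T$}
\State Let $u^t$ minimize $\Psi$ subject to \eqref{master}.
\For{every $J$ with $z_J^t\notin K_J^-$ (in parallel)}
\State \emph{Test} whether $u_J^t\pm\kappa e_1,\dots,u_J^t\pm\kappa e_d$ lie in $\cone(K_J)$, where $e_1,\dots,e_d$ are orthonormal for $\|\cdot\|_{u_J^t}$.
\State If all do, rescale them to $E_J$ and add them to the convex hull $K_J^-$.
\State Otherwise \emph{cut} $K_J^+$ with a separating inequality and set $V_J\gets V_J+\lambda_J^t$.
\EndFor
\State For every $J$, let $\hat z_J^t$ be the projection of $z_J^t$ on $K_J^-$.
\EndFor
\State \textbf{Output:} $x_i^+=\frac1T\sum_t\sum_{J\in i}\lambda_J^tr_J\hat z_J^t$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence}

Let $y$ minimize $H$ on the unit ball about $o$. Then $\|y\|\le3$. Put $\Sigma=H(0)+H(y)$, so that $\Sigma=O(n\Gamma)$.

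\begin{lemma}\label{compare}
If $\tau\ge0.525\,\Sigma+\delta/8$, there is a point $u^\circ$ satisfying \eqref{master} such that, throughout Algorithm~\ref{alg},
\[
 \Psi(u^\circ)=O(L^3+LY),\qquad\text{where}\quad Y^2:=\sum_Jr_J^2V_J^2 .
\]
\end{lemma}
\begin{proof}
For each $i$ with $\|y_i\|_\infty\ge2\eta$, choose the radius with $r\le\|y_i\|_\infty<2r$. Put $z=y_i/\|y_i\|_\infty$ and $\lambda=\|y_i\|_\infty/(2r)$, and choose a piece $J(i)$ satisfying \eqref{level}. Set $u'_{J(i)}=\lambda z$, and set all other components of $u'$ to zero.

Since $rz=y_i/(2\lambda)$ lies between $0$ and $y_i$, convexity gives
\[
 (1-\lambda)F_i(0)+\lambda F_i(rz)\le\tfrac12\big(F_i(0)+F_i(y_i)\big).
\]
Also $x_i(u')=y_i/2$. Now let $u_J^\circ=(1-M\eta)u_J'+\eta c_J$. This perturbation and the omitted blocks contribute errors of size $O(nM\Gamma\eta)$, which is at most $\delta/8$ when $a$ is large. Because $\|y/2-o\|\le\frac32$, the point $u^\circ$ satisfies \eqref{master}.

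We always have $K_J^+\supseteq K_J$, so $\Phi_J(z_J^\circ)\le\Phi_J(u_J^\circ)\le\Phi_J(\eta c_J)=O(L)$. The terms $\Phi_J/n$ therefore sum to $O(ML)$. The weighted brackets of the pieces $J(i)$ sum to $O(L(1+Y))$, by Cauchy-Schwarz and $\sum_ir_{J(i)}^2\le9$. The remaining ones sum to $O(nMTL\eta)$. This is $O(1)$ for the value of $T$ chosen below, which is at most $(n\Gamma)^{O(1)}$.
\end{proof}

\begin{lemma}\label{count}
Under the hypothesis of Lemma~\ref{compare}, Algorithm~\ref{alg} ends with $Y=O(L^{3/2})$ and makes $O(nL^6)$ tests.
\end{lemma}
\begin{proof}
Let $\Psi_t$ be the objective at iteration $t\le T+1$, and let $m_t=\Psi_t(u^t)\ge0$ be its minimum. For $t<t'$, optimality gives $\langle\nabla\Psi_t(u^t),u^{t'}-u^t\rangle\ge0$. We subtract this term and use that the weights only increase, which gives
\begin{equation}\label{pyth}
 m_{t'}-m_t\ge\sum_J\Big\{\frac1n\Delta_J(u_J^{t'},u_J^t)
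 +r_J^2(1+V_J^t)\Big[\lambda_J^{t'}\Delta_J(z_J^{t'},z_J^t)+\lambda_J^{t'}\log\frac{\lambda_J^{t'}}{\lambda_J^t}-\lambda_J^{t'}+\lambda_J^t\Big]\Big\}.
\end{equation}
Here $\Delta_J$ is the quantity of Lemma~\ref{cut} for the cones at times $t'$ and $t$. Each $\Delta_J$ and each square bracket is nonnegative.

\emph{Cuts.} Suppose that $J$ is cut at time $t$, and take $t'=t+1$. By Lemma~\ref{cut} and homogeneity, both values of $\Delta_J$ are at least $c:=\kappa^2/4$. Minimizing over $\lambda_J^{t'}$ shows that the square bracket is at least $(1-e^{-c})\lambda_J^t$. Since $(V+\lambda)^2-V^2\le2(1+V)\lambda$ for $\lambda\le1$, summing over $t$ gives
\[
 Y^2=O(m_{T+1})=O(L^3+LY).
\]
Thus $Y=O(L^{3/2})$ and $m_{T+1}=O(L^3)$. Each cut also contributes $c/n$ to \eqref{pyth}, so there are $O(nL^3)$ cuts.

\emph{Successful tests.} Suppose that $J$ passes a test at time $t$ and is next tested at time $t'$. Its barrier is unchanged on $[t,t']$. After the test, $\cone(K_J^-)$ contains the ball of radius $\kappa/\sqrt d$ about $u_J^t$ in the norm $\|\cdot\|_{u_J^t}$. So $u_J^{t'}$ lies outside this ball.

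Split $[t,t']$ into $O(L)$ dyadic intervals. By the comparison of nearby local norms, one of them, say $[t_1,t_2]$, satisfies $\|u_J^{t_2}-u_J^{t_1}\|_{u_J^{t_1}}=\Omega(1/L)$. Then $J$ contributes $\Omega(1/(nL^2))$ to \eqref{pyth} for that interval. Different tests of $J$ are assigned different intervals. The left sides of \eqref{pyth}, summed over all dyadic intervals, total $O(Lm_{T+1})=O(L^4)$. Hence there are $O(nL^6)$ such tests. At most $nM$ other tests are the last for their piece.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{step}]
Consider a run to which Lemma~\ref{count} applies, and let $\bar x$ be the average of the points $x(u^t)$. We have $\hat z_J^t=z_J^t$ unless $J$ is cut at time $t$, and then the two differ by at most $1/C$. Therefore
\[
 \|x^+-\bar x\|^2\le\sum_i\Big(\sum_{J\in i}\frac{r_JV_J}{CT}\Big)^2\le\frac{MY^2}{C^2T^2}.
\]
A choice $T=O(L^3/(C\delta))$ makes this distance at most $\delta/8$. The implied constant grows only polynomially in $a$, so $a$ can be chosen as Lemma~\ref{compare} requires. Since $\hat z_J^t\in K_J$, convexity gives $H(x^+)\le\tau+\delta/2$ and $\|x^+\|\le2$.

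An iteration with $N'$ solves has at most $2dM$ solves per block. Listing them block by block and dealing them out cyclically fits them into $\max\{2dM,\lceil N'/p\rceil\}$ rounds. The run therefore takes $O(\ell L^6+TL^2)$ rounds.

Try the $O(L)$ targets $\tau=1.05^j\delta/8$ up to $O(n\Gamma)$. Abandon a run if it becomes infeasible or exceeds this budget. Among the outputs with $\|x^+-o\|\le2$, return one with the least value of $H$. One target satisfies $0.525\,\Sigma+\delta/8\le\tau\le\frac35\Sigma+\delta/4$, which gives the required bound. Constructing the pieces and applying Lemma~\ref{coarse} takes a further $O(\ell L^3C^{(d-2)/2})$ rounds.
\end{proof}

\section{Lower Bounds for Gauss-Seidel Methods}\label{lower}

Now $d\ge3$, and constants may depend on $d$ and $\theta$. Every $f_i$ will be the indicator of a cone. Thus $s^*=0$, and Assumption~\ref{kkt} holds once $\X$ is scaled so that a feasible point has norm at most $1$. An output outside $\dom f$ has infinite error.

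We draw the functions at random and show that every deterministic method fails with probability $1-o(1)$. Averaging over the random choices of a method then gives the theorems.

\subsection{Blocks That Store Bits}

Let $q$ be a positive integer and $U$ a set of $K$ \emph{keys}. Choose distinct points $\omega_u\in\mathbf Z^{d-2}$ and a number $C=O(K^{2/(d-2)})$ with $(\|\omega_u\|+2)^2\le C$ for all $u\in U$.

Fix a smooth $\chi:\R^{d-2}\to[0,1]$ that equals $1$ for $\|\omega\|\le\frac14$ and $0$ for $\|\omega\|\ge\frac13$. Fix $\beta\in(0,\frac12]$ with $\beta\|\nabla^2\chi\|\le\frac12$ everywhere. Put $\gamma=\sqrt\beta/(8q)$ and $\omega_{u,\alpha}=\omega_u+\gamma\alpha e_1$ for $\alpha=1,\dots,q$. Given \emph{coarse bits} $b_u$ and \emph{fine bits} $b_{u,\alpha}$, let
\[
 \pi(\omega):=\beta\sum_ub_u\,\chi(\omega-\omega_u)+\beta\gamma^2\sum_{u,\alpha}b_{u,\alpha}\,\chi\Big(\frac{\omega-\omega_{u,\alpha}}\gamma\Big).
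\]
Near any point, $\pi$ depends on at most one bit of each kind. So $\|\omega\|^2+\pi(\omega)$ is convex for every choice of bits. The points
\[
 X(\omega,t):=\Big(1,\ \frac{\omega}{\sqrt C},\ \frac{\|\omega\|^2+t}{C}\Big)\in\R^d,\qquad \pi(\omega)\le t\le C-\|\omega\|^2,
\]
form a compact convex set and have norm at most $\sqrt3$. A \emph{storage block} is one whose function is the indicator of the cone $\mathcal K$ with this base. We write $\mass(x)$ for the first coordinate of $x$.

\begin{lemma}\label{store}
\begin{enumerate}
\item[(i)] Let $\omega^*$ be one of the points $\omega_u$ or $\omega_{u,\alpha}$. There is a linear functional $\Lambda_{\omega^*}$ of norm $O(C)$ with $\Lambda_{\omega^*}(X(\omega,t))=\|\omega-\omega^*\|^2+t$. On $\mathcal K$ it satisfies
\[
 \pi(\omega^*)\mass\le\Lambda_{\omega^*}\le4C\mass .
\]
\item[(ii)] The reply to any block solve can be computed by adaptively reading at most $32$ bits.
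\end{enumerate}
\end{lemma}
\begin{proof}
(i) The functional has coefficients $(\|\omega^*\|^2,-2\sqrt C\omega^*,C)$, which gives the norm and the upper bound. Since $\pi$ is constant near $\omega^*$, the lower bound is the gradient inequality for $\|\omega\|^2+\pi(\omega)$ at $\omega^*$.

(ii) A point $x$ solves \eqref{solve} exactly when $x\in\mathcal K$, the functional $s=Px-c$ is nonnegative on $\mathcal K$, and $\langle s,x\rangle=0$. The first condition is certified by at most two bits. The second is certified by the at most two bits that determine the base near a minimizer of $s$, because a local minimizer on a convex set is global. So every pattern of bits has a \emph{certificate} of at most four bits that forces the reply.

Certificates for different replies must disagree on some bit. While two such certificates are consistent with the bits read so far, read both. One of them disagrees with the true certificate, at a bit not read before. After at most four repetitions the true certificate has been read.
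\end{proof}

In both constructions below, $U$ is a subset of a finite field $\K$ with $W$ elements, and storage blocks sit at the points of $\K^2$. A \emph{line} means one of the $KW$ lines with slope in $U$. The data of a line are stored at its $W$ points, with the slope as key. Distinct lines share at most one point.

\subsection{Sweeps in an Adaptive Order}

We arrange that a line must be read almost entirely twice, and that the first reading determines where to look in the second. One sweep cannot do both.

\begin{lemma}\label{code}
For each $\varrho\in\{\frac14,\frac18,\dots\}$ there is $\delta_\varrho>0$ with the following property. Let $W$ be a large power of two and $\mathcal L$ a set of at most $W^{O(1)}$ labels. There is a family $\mathcal Z$ of subsets of $\{1,\dots,W\}$, each of size $\varrho W$ and each carrying a label, such that:
\begin{enumerate}
\item[(i)] $|Z\setminus Z'|\ge\delta_\varrho W$ for distinct $Z,Z'\in\mathcal Z$.
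\item[(ii)] Let the membership bits of a uniform $Z\in\mathcal Z$ be read adaptively. Except with probability $e^{-\Omega(W)}$, every label has conditional probability at most $2/|\mathcal L|$ as long as at most $0.9W$ bits have been read.
\end{enumerate}
\end{lemma}
\begin{proof}
Define $c$ by $e^{-4c}=0.9^\varrho$. For small $\delta_\varrho$, at most $e^{cW}$ sets violate (i) with a given set. A greedy choice therefore gives (i) with $|\mathcal Z|\ge e^{-cW}\binom W{\varrho W}$.

Label the members independently and uniformly. Apply Chernoff's bound and a union bound over the $3^W$ partial assignments of bits. For some labeling, whenever at least $e^{cW}$ members agree with a partial assignment, each label has frequency at most $2/|\mathcal L|$ among them.

The number of reachable leaves of a decision tree of depth at most $0.9W$ is at most
\[
 \sum_{i\le\varrho W}\binom{\lfloor0.9W\rfloor}{i}\le(W+1)\,0.9^{\varrho W}\binom W{\varrho W}\le e^{-2cW}|\mathcal Z| .
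\]
So a leaf with fewer than $e^{cW}$ members is reached with probability at most $e^{-cW}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sweepthm}]
\emph{The functions.} Fix an integer $h>4/\theta$ and put $j=h+1$. Choose powers of two with
\[
 k^{1/h}\le q<2k^{1/h},\qquad kq\le K<2kq,\qquad K+q^3Ck\le W\le k^{O(1)} .
\]
There are $k+1$ \emph{stages}. Each has $j$ copies of the plane $\K^2$, with one storage block at each point. A \emph{state} is a $j$-tuple of lines, one for each plane of a stage. We identify the $(KW)^j$ states with a vector space over $\F_2$.

Use Lemma~\ref{code} twice. The \emph{fine family} has $\varrho=\frac14$, distance constant $\delta_2$, and states as labels. The \emph{coarse family} has $\varrho\le\delta_2/2$, distance constant $\delta_1$, and labels $1,\dots,q$. Give every line in every plane one coarse set and $q$ fine sets, all independent and uniform. Their membership bits are the bits $b_u$ and $b_{u,\alpha}$ of the blocks on that line.

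The label of the coarse set \emph{selects} one fine set. The label of that fine set is the \emph{value} of the line. Fix a state $v_1$, and let $v_{g+1}$ be the sum of the values, in stage $g$, of the $j$ lines of $v_g$.

\emph{The state $v_{k+2}$ cannot be guessed.} By Lemma~\ref{store}(ii) we regard the method as reading bits, and we reveal some further sets by reading all their bits. Given the bits read, the sets remain independent. Call a set \emph{fresh} if at most $0.9W$ of its bits have been read. We stop if the exception in Lemma~\ref{code}(ii) occurs for any set, which has probability $o(1)$.

We maintain this invariant after $g-1$ sweeps: $v_g$ and the coarse sets of its lines are revealed, and at least one of its selected fine sets is fresh. For $g=1$ it holds after revealing those coarse sets. It implies that each value of $v_{g+1}$ has conditional probability at most $2(KW)^{-j}$.

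Call a line of stage $g+1$ \emph{worn} if more than $W/10$ bits of its sets have been read before sweep $g$. At most $32kW^2$ bits have been read in each plane of that stage, so the fraction of worn lines is $O(1/q)$. Now reveal the selected fine sets of $v_g$, and hence $v_{g+1}$.

Consider an unworn line of $v_{g+1}$ at the moment when sweep $g$ has solved half of its blocks. A solve reads at most one bit of each set, so at most $0.6W$ bits of the coarse set have been read. Only $O(1)$ fine sets of the line have had more than $0.4W$ bits read. Reveal the coarse set. It selects one of these with conditional probability $O(1/q)$. Otherwise the selected set is still fresh at the end of the sweep.

The invariant can fail only if each of the $j$ lines is worn or makes such a selection. Summing over the possible sets of worn lines, this has probability $O(q^{-j})$. Over $k$ sweeps the failure probability is $O(1/q)$. Hence any guess of $v_{k+2}$ is correct with probability $o(1)$.

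\emph{The polytope.} A \emph{candidate} specifies, in each plane, a line, a member $Z_1$ of the coarse family and a member $Z_2$ of the fine family. Its lines in stage $1$ form $v_1$. Its lines in each later stage form the sum of the labels of its fine sets in the preceding stage.

The point of a candidate is zero off its lines. At a point $y$ of a line with slope $u$, with $\alpha$ the label of $Z_1$, it equals
\[
 X(\omega_u,\beta)\quad\text{if }y\in Z_1,\qquad X\big(\omega_{u,\alpha},\beta\gamma^2\mathbf 1_{y\in Z_2}\big)\quad\text{if }y\notin Z_1 .
\]
Let $\X$ be the convex hull of these points. It does not depend on the random sets. The \emph{true} candidate follows $v_1,\dots,v_{k+1}$ with the actual coarse sets and selected fine sets. Its point lies in $\dom f$ and has norm $O(\sqrt{kW})$.

\emph{An accurate output reveals $v_{k+2}$.} In one plane, let $u,\alpha^*,Z_1^*,Z_2^*$ be the true data, and define
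\[
 \Lambda_1(x)=\sum_{y\in Z_1^*}(\Lambda_{\omega_u}-\beta\mass)(x_y),\qquad
 \Lambda_2(x)=\sum_{y\in Z_2^*\setminus Z_1^*}(\Lambda_{\omega_{u,\alpha^*}}-\beta\gamma^2\mass)(x_y).
\]
Both are nonnegative on $\dom f$ by Lemma~\ref{store}(i). At a candidate there are four cases.
\begin{itemize}
\item If its line is wrong, both are at most $O(C)$, because the two lines share at most one point.
\item If the line is right and $Z_1\ne Z_1^*$, then $\Lambda_1\le-\beta\delta_1W/2$ and $\Lambda_2\le2\beta W$. Here we use $(\gamma q)^2+\beta\gamma^2\le\beta/2$.
\item If only $Z_2$ is wrong, then $\Lambda_1=0$ and $\Lambda_2=-\beta\gamma^2|Z_2^*\setminus(Z_2\cup Z_1^*)|\le-\beta\gamma^2\delta_2W/2$.
\item If everything is right, both vanish.
\end{itemize}
Let $\Lambda$ be the sum of $6\Lambda_1/\delta_1+\Lambda_2$ over all planes. It has norm $O(C\sqrt{kW})$. A false candidate has the right lines in the first stage where it errs. So at every false candidate
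\[
 \Lambda\le-\Omega(W/q^2)+O(Ck)=-\Omega(W/q^2).
\]

Let $\hat x\in\dom f$ be the output. Write its projection on $\X$ as a convex combination of candidates, by a fixed rule. Since $\Lambda(\hat x)\ge0$, the false candidates have total weight $O(Cq^2\sqrt{k/W})\dist(\hat x,\X)$. If this is less than $\frac12$, the heaviest candidate gives $v_{k+2}$.

So with probability $1-o(1)$ we have $\dist(\hat x,\X)=\Omega(\sqrt{W/k}/(Cq^2))$. After dividing $\X$ by $O(\sqrt{kW})$ to meet Assumption~\ref{kkt}, the error is
\[
 \Omega\big(1/(Cq^2k)\big)=\Omega\big(q^{-4}k^{-d/(d-2)}\big).
\]
The choice of $h$ completes the proof.
\end{proof}

\subsection{Planned Schedules and Linear Constraints}

We now prove Theorem~\ref{planthm}. All stages share the same blocks, so that a plan cannot anticipate which blocks will matter. A locally decodable code keeps the linear system small.

Put $R=k\ell$. Fix an integer $h>15/\theta$, and set $j=h+4$ and $m=4h+17$. Choose a prime $q\in[R^{1/h},2R^{1/h}]$. Let $\F=\F_q$, let $\K$ have order $W=q^m$, and let $K$ be the power of $q$ in $[kq^3,kq^4)$. Put $G=Rq^3$.

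\subsubsection{A hidden walk}

A \emph{cell} is a pair $(u,y)\in U\times\K^2$. It belongs to the line through $y$ with slope $u$. Identify the cells with $\F^\nu$, where $\nu\le3m$. A \emph{state} is now a $j$-tuple of cells, that is, an element of $\F^{j\nu}$.

Let $\mathsf T$ be a random map from cells to states. On each line, each coordinate $\mathsf T_c$ is an independent uniform polynomial of total degree at most $q-2$ in $y_1\in\K\cong\F^m$. Since $\sum_{\alpha\in\F}\alpha^i=0$ for $0\le i\le q-2$,
\begin{equation}\label{decode}
 \mathsf T_c(u,y)=-\sum_{\alpha\in\F\setminus\{0\}}\mathsf T_c\big(u,\ y+\alpha w(1,u)\big)\qquad\text{for every }w\in\K .
\end{equation}

There is a storage block for every coordinate $c$, point $y$ and symbol $\sigma\in\F$. Its bit $b_u$ is $1$ exactly when $\mathsf T_c(u,y)\ne\sigma$, and its fine bits are zero. The number of storage blocks is $n_0=O(qW^2)$.

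Let $v_0=0$, fix a state $v_1$ whose cells lie on distinct lines, and set
\[
 v_{g+1}=v_{g-1}+\sum_{l=1}^j\mathsf T(v_{g,l}),\qquad g=1,\dots,G+1,
\]
where $v_{g,l}$ is the $l$th cell of $v_g$. Call $\mathsf T$ \emph{regular} if all cells of $v_1,\dots,v_{G+1}$ lie on distinct lines.

\begin{lemma}\label{walk}
Suppose that a deterministic method uses $R$ plans and makes at most $2kn_0$ solves of storage blocks. Suppose that it then lists $O(q^{j\nu-1})$ states. With probability $1-o(1)$, $\mathsf T$ is regular and $v_{G+2}$ is not in the list.
\end{lemma}
\begin{proof}
For a set $\mathcal A$ of cells, let $\cl\mathcal A$ be the set of cells whose values are linearly determined by those on $\mathcal A$. After $\mathcal A$ has been read adaptively, the lines remain independent, and $\mathsf T$ is uniform at each cell outside $\cl\mathcal A$.

Let $I=\{0,\dots,\lfloor(q-2)/m\rfloor\}$, so that $|I|\ge q/(2m)$. On a line, the evaluations on any translate of $I^m$ are linearly independent. Some translate contains a fraction $(2m)^{-m}$ of any given set. Hence $|\cl\mathcal A|\le(2m)^m|\mathcal A|$.

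Cut the plans into \emph{slots} with at most $W^2/q$ storage solves each. There are at most $R+O(kq^2)\le G$ slots, and we pad with empty ones. By Lemma~\ref{store}(ii), a solve at $y$ can be answered by reading $O(1)$ cells $(u,y)$. So at most $KW^2/q$ cells are read in total.

Let $\mathcal A_g$ consist of the cells read before slot $g$ and the cells of $v_1,\dots,v_{g-1}$. The values on $\mathcal A_g$ determine $v_g$ and the blocks of slot $g$. We maintain this invariant: the cells of $v_1,\dots,v_g$ lie on distinct lines, and some cell of $v_g$ is outside $\cl\mathcal A_g$. It holds for $g=1$. It implies that $v_{g+1}$ is uniform given the values on $\mathcal A_g$.

Let $\mathcal A_g^+$ consist of $\mathcal A_g$, the cells of $v_g$, and all cells at points visited in slot $g$. This set is determined by the values on $\mathcal A_g$, it contains $\mathcal A_{g+1}$, and it is a fraction $O(1/q)$ of all cells. Thus all cells of $v_{g+1}$ fall in its closure with probability $O(q^{-j})$. A line is repeated with probability $O(G/W)$.

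Over $G$ slots these probabilities sum to $o(1)$. When the invariant holds at $g=G+1$, the state $v_{G+2}$ is uniform given values that determine the list.
\end{proof}

\subsubsection{The linear constraints}

The walk can be computed in a register $z\in\F^{2j\nu}$ that holds two consecutive states. A \emph{read} takes a cell from one half of $z$, and adds one coordinate of $\mathsf T$ at that cell to the corresponding coordinate of the other half. By \eqref{decode}, for any $w\in\K$ a read consists of $q-1$ \emph{steps}. There are $S=O(Gq)$ steps in all, and our parameters give $CS^2=O(W/q)$.

Step $t$ has a coordinate $c_t$, a multiplier $\alpha_t\ne0$ and a unit vector $\mathbf e_t$. It takes its \emph{address} $(u,y)$ from the register. It looks up the symbol $\sigma=\mathsf T_{c_t}(u,y')$ at $y'=y+\alpha_tw(1,u)$, and replaces $z$ by $z-\sigma\mathbf e_t$. The address does not change during a read.

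Introduce flow variables $\xi_t(z,w,\sigma)$ and the abbreviations
\[
 \zeta_t(z,w):=\sum_\sigma\xi_t(z+\sigma\mathbf e_t,w,\sigma),\qquad \zeta_0(z,w):=\mathbf 1_{z=(v_0,v_1)} .
\]
We impose three kinds of linear equations, none of which depends on $\mathsf T$.
\begin{enumerate}
\item \emph{Conservation.} We require $\sum_\sigma\xi_t(z,w,\sigma)=\zeta_{t-1}(z,w)$. At the first step of a read, the right side is replaced by its average over $w$.
\item \emph{Loading.} The block $x_{c,y',\sigma}$ equals the sum of $\xi_t(z,w,\sigma)X(\omega_u,0)$ over all $(t,z,w)$ that look up coordinate $c$ at $y'$. Here $u$ is the key of the address.
\item \emph{Partial sums.} The flows loading one block are the leaves of a binary tree of depth $O(\log q)$. Each internal node is a variable equal to the sum of its children.
\end{enumerate}
All tree variables, including the leaves, must be nonnegative. For part (a) they are the slack variables in the description of $\X$, and we add fewer than $\ell$ dummy blocks so that $\ell$ divides $n$. For part (b) each is a scalar block whose function is the indicator of $\R_+$, so that $\X$ is affine.

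The method makes at most $2kn_0$ storage solves in part (a), and also for permutations in part (b). For uniform sampling this holds with probability $1-o(1)$, by Chebyshev's inequality.

Let $z_t(w)$ and $\sigma_t(w)$ be the true register and symbol at step $t$. Between reads, $z_t(w)$ does not depend on $w$. Unit flows on these $SW$ variables give a feasible point $x^*$.

Let $\mathcal L_t$ be the line of the true address at step $t$, and let $N(y)=|\{t:y\in\mathcal L_t\}|$. If $\mathsf T$ is regular, each line is used by $O(q)$ steps. Consequently
\begin{equation}\label{overlap}
 \sum_yN(y)^2\le O(qSW)+S^2=O(qSW),\qquad \|x^*\|^2=O(\log q)\sum_yN(y)^2=O(q^2SW).
\end{equation}

\begin{lemma}\label{flow}
Let $\mathsf T$ be regular and let the equations hold. Call the distance of a storage block from its cone, or of a tree variable from $\R_+$, its violation. Let $E$ be the Euclidean norm of all violations. Then the true final register $z$ satisfies
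\[
 \sum_w\zeta_S(z,w)\ge W-O(CS^2)-O\big(Cq^2\sqrt{SW}\big)E .
\]
\end{lemma}
\begin{proof}
Put $m_t=\sum_w\zeta_t(z_{t+1}(w),w)$, so that $m_0=W$. By conservation, $m_{t-1}-m_t$ is at most
\[
 D_t:=\sum_w\sum_{\sigma\ne\sigma_t(w)}\xi_t(z_t(w),w,\sigma)
\]
plus the violations of at most $qW$ flows of step $t$. Over all steps these violations sum to at most $\sqrt{qSW}E$.

Let $E_y$ be the norm of the violations in the storage blocks at $y$ and in their trees. Let $u$ be the slope of $\mathcal L_t$. A leaf is at most the mass of its block plus the violations of $O(\log q)$ sibling nodes. As $w$ varies, the point looked up runs once through $\mathcal L_t$. At each such point, $\pi(\omega_u)$ is $\beta$ in the blocks of the wrong symbols and $0$ in the block of the right one. Lemma~\ref{store}(i) therefore gives
\[
 D_t\le\frac{Z_t}\beta+O(Cq)\sum_{y\in\mathcal L_t}E_y,\qquad
 Z_t:=\sum_{y\in\mathcal L_t}\sum_\sigma\Lambda_{\omega_u}(x_{c_t,y,\sigma}).
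\]

It remains to bound $Z_t$. By conservation, the flow at a step $t'$ with a given address $a$ and a given $w$ is a number $\mu_{t'}(a)$ that does not depend on $w$. Also $\sum_a\mu_{t'}(a)=1$. An address with key $u$ contributes nothing to $Z_t$. The line of an address with key $u(a)\ne u$ meets $\mathcal L_t$ exactly once. Thus
\[
 Z_t=\sum_{t':\,c_{t'}=c_t}\ \sum_a\mu_{t'}(a)\,\|\omega_{u(a)}-\omega_u\|^2 .
\]
This value is unchanged if $\mathcal L_t$ is replaced by a parallel line. We average over all $W$ lines of slope $u$ and use the upper bound in Lemma~\ref{store}(i). The total mass in the blocks with coordinate $c_t$ is at most $SW$, so
\[
 Z_t\le4CS+O(C\sqrt q)E .
\]
Finally, sum over $t$. We have $S\le W$, and \eqref{overlap} gives $\sum_yN(y)E_y=O(\sqrt{qSW})E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{planthm}]
Project the output $\hat x$ on $\X$. In part (a), choose flows that represent the projection, by a fixed rule. If $\hat x\in\dom f$, then $E\le\dist(\hat x,\X)$. List the final states held by the registers with $\sum_w\zeta_S(z,w)\ge W/2$. Discard the list if it has more than $2+2q^{j\nu-1}$ entries.

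Suppose that $\mathsf T$ is regular and $E\le c_0\sqrt{W/S}/(Cq^2)$, for a small constant $c_0$. The flows of the last step sum to $W$. By Cauchy-Schwarz, their negative parts sum to at most $q^{j\nu}\sqrt{qW}E\le q^{j\nu-1}W$. So the list is not discarded, and by Lemma~\ref{flow} it contains $v_{G+2}$.

By Lemma~\ref{walk}, therefore, with probability $1-o(1)$ the map $\mathsf T$ is regular and $\err(\hat x)\ge c_0\sqrt{W/S}/(Cq^2)$. Divide $\X$ by the bound $O(q\sqrt{SW})$ from \eqref{overlap}, so that every regular instance satisfies Assumption~\ref{kkt}. Since $S=O(Rq^4)$ and $C=O(q^8k^{2/(d-2)})$, the error becomes
\[
 \Omega\big(1/(Cq^3S)\big)=\Omega\big(q^{-15}\ell^{-1}k^{-d/(d-2)}\big).
\]
The choice of $h$ completes the proof.
\end{proof}

\section{Conclusion}

We considered convex problems with polynomially many blocks of fixed dimension $d\ge3$ and a known coupling set, and counted only block solves. In this setting, Jacobi methods and Gauss-Seidel sweeps have the same optimal exponent $d/(d-2)$. Processing $\ell$ groups per epoch is worth a factor $\ell$ in the error. That gain comes from using the replies to decide which blocks to solve again.

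Our lower bounds use a number of blocks that is a large polynomial in $k\ell$. We have not determined the best rate for smaller $n$, or under strong convexity. It would also be useful to attain Theorem~\ref{upper} with a master problem as cheap as a linear system.

\begin{thebibliography}{99}\small
\bibitem{BI} E. M. Bronshteyn and L. D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Math. J.} 16, 1975.
\bibitem{Bub} S. Bubeck. Convex optimization: algorithms and complexity. \emph{Found. Trends Mach. Learn.} 8, 2015.
\bibitem{BJLLS} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford. Complexity of highly parallel non-smooth convex optimization. \emph{NeurIPS}, 2019.
\bibitem{BdW} H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: a survey. \emph{Theoret. Comput. Sci.} 288, 2002.
\bibitem{CHYY} C. Chen, B. He, Y. Ye and X. Yuan. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. \emph{Math. Program.} 155, 2016.
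\bibitem{DLPY} W. Deng, M.-J. Lai, Z. Peng and W. Yin. Parallel multi-block ADMM with $o(1/k)$ convergence. \emph{J. Sci. Comput.} 71, 2017.
\bibitem{DJLPY} S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. \emph{NeurIPS}, 2022. arXiv:2208.03811.
\bibitem{Dud} R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory} 10, 1974.
\bibitem{HY} B. He and X. Yuan. On the $O(1/n)$ convergence rate of the Douglas-Rachford alternating direction method. \emph{SIAM J. Numer. Anal.} 50, 2012.
\bibitem{LV} Y. T. Lee and S. Vempala. Tutorial on the robust interior point method. arXiv preprint, 2021.
\bibitem{LY} Y. T. Lee and M.-C. Yue. Universal barrier is $n$-self-concordant. \emph{Math. Oper. Res.} 46, 2021. arXiv:1809.03011.
\bibitem{Nem} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity} 10, 1994.
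\bibitem{Nes} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{NN} Y. Nesterov and A. Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{NW} N. Nisan and A. Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.} 22, 1993.
\bibitem{OX} Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.} 185, 2021.
\bibitem{OW} L. H. Ozarow and A. D. Wyner. Wire-tap channel II. \emph{AT\&T Bell Lab. Tech. J.} 63, 1984.
\bibitem{RT} D. P. Robinson and R. E. H. Tappenden. A flexible ADMM algorithm for big data applications. \emph{J. Sci. Comput.} 71, 2017.
\bibitem{SLY} R. Sun, Z.-Q. Luo and Y. Ye. On the efficiency of random permutation for ADMM and coordinate descent. \emph{Math. Oper. Res.} 45, 2020.
\bibitem{WS} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
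\bibitem{WWSMS} B. Woodworth, J. Wang, A. Smith, B. McMahan and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. \emph{NeurIPS}, 2018.
\bibitem{Xu} Y. Xu. Hybrid Jacobian and Gauss-Seidel proximal block coordinate update methods for linearly constrained convex programming. \emph{SIAM J. Optim.} 28, 2018.
\bibitem{Yek} S. Yekhanin. Locally decodable codes. \emph{Found. Trends Theor. Comput. Sci.} 6, 2012.
\end{thebibliography}
\end{document}
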